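# A Calculus Proof of Exact Constraint Tightening for Risk-Averse Stochastic MPC with Mixture Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the constraint tightening theorem of Ning and You for stochastic Model Predictive Control (MPC). The theorem converts distributionally robust Conditional Value-at-Risk (CVaR) constraints over a mixture of moment sets into linear constraints on the nominal state, with back-offs given by a Semi-Definite Program (SDP). Its original proof combines a stochastic minimax theorem, duality for moment problems, duality for quadratic programs, and Schur complements. We give a self-contained proof that uses none of these, and no separation theorem in their place. It minimizes one explicit smooth function. The value of this function bounds the SDP by completion of a square, and its gradient describes a distribution that matches the bound as the smoothing vanishes. The argument covers singular covariance bounds and means on the boundary of the support. It also yields a worst-case distribution with two atoms per mixture component, and an exact second-order cone formula for the back-offs in every state dimension.

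*Key words*: Stochastic model predictive control, Conditional value-at-risk, Distributionally robust optimization, Constraint tightening

## 1. Introduction

Stochastic Model Predictive Control (MPC) commonly enforces risk constraints by keeping the nominal state at a distance from the constraint boundary (Mesbah, 2016). When the disturbance distribution is only partly known, this back-off must protect against a whole ambiguity set of distributions (Van Parys et al., 2016). Ning and You (2021) learn such a set online, as a mixture whose components have given means, bounded covariances and a common polytopic support. Their main result, Theorem 1, states that a Semi-Definite Program (SDP) gives the exact back-off for Conditional Value-at-Risk (CVaR) constraints. Their controller, and its feasibility and stability analysis, are built on this result.

Existing proofs of such reformulations fall into two groups. The first dualizes a problem over measures (Hanasusanto et al., 2015; Zymler et al., 2013), and the proof of Ning and You belongs to it. That proof exchanges the supremum over distributions with the infimum defining CVaR, dualizes the resulting moment problem, and dualizes two families of quadratic programs before taking Schur complements. Wu and Ning (2025) follow the same steps for scalar disturbance components, where the matrix inequalities have size two and become second-order cone constraints. The second group works with discrete distributions and finite-dimensional duality. Vandenberghe et al. (2007) construct extremal distributions for Chebyshev bounds from a primal-dual pair of SDPs, and Zhen et al. (2021) develop a general theory of worst-case expectations from convex duality. In both groups, exactness rests on a strong duality theorem.

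This paper proves exactness by differentiation. The starting point is the square-root bound of Scarf (1958) on the expected maximum of two affine functions; see Gallego and Moon (1993) for a short derivation. The bound, its quadratic majorant and its two-point extremal distribution are classical. So is the use of such bounds together with support information to obtain conic upper bounds (Goh & Sim, 2010; Natarajan et al., 2010). We exploit the fact that the derivative of Scarf's bound with respect to the two affine functions *is* the two-point distribution. Hence, when the bound is minimized, the first-order conditions put the atoms in the support and give the tail the mass that CVaR requires. Reading a probability vector from the gradient of a smoothed maximum is also a known device, used for instance to prove Gordan's theorem (Borwein & Lewis, 2006, Section 2.2). To our knowledge, these ideas have not previously been combined to prove the tightening theorem.

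The paper makes the following contributions:

- A proof of the full theorem that needs only the Cauchy–Schwarz inequality, first-order conditions under sign constraints, and compactness in Euclidean space;
- A single argument for all covariance bounds and all means in the support, with no constraint qualification to check;
- As by-products, a finitely supported worst-case distribution and an exact formula for the back-offs without matrix variables.

Section 2 fixes the setting. Section 3 states the one lemma needed and the theorem. Section 4 records the by-products, Section 5 works an example, and Section 6 concludes. The proof of the theorem consists of Appendices A and B.

*Notation:* We write $\oplus$ for the Minkowski sum and $\mathbb A\ominus\mathbb B=\{z \mid z+\mathbb B\subseteq\mathbb A\}$. An empty Minkowski sum is $\{0\}$. The symbol $[\cdot]_i$ selects a row or an entry, $X\bullet Y=\operatorname{tr}(X^TY)$, and $\succeq$ is the semidefinite order. Inequalities between vectors are entrywise. A formula containing $\pm$ stands for two formulas, one for each sign.

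## 2. Problem setup and preliminaries

Consider the system $x_{k+1}=Ax_k+Bu_k+w_k$ with state in $\mathbb R^n$. The state predicted $l$ steps ahead at time $k$ is split as $x_{l|k}=z_{l|k}+e_{l|k}$. With the input $u_{l|k}=Ke_{l|k}+v_{l|k}$ and $\Phi=A+BK$, the two parts obey

$$z_{l+1|k}=Az_{l|k}+Bv_{l|k},\qquad e_{l+1|k}=\Phi e_{l|k}+w_{l|k},\qquad z_{0|k}=x_k,\quad e_{0|k}=0. \tag{1}$$

**Assumption 1.** The disturbances lie in a bounded set $\mathbb W=\{\xi\mid E\xi\le f\}$ whose interior contains the origin.

Under this assumption $f\ge0$, and a row with $[f]_\nu=0$ has $[E]_\nu=0$. Such rows affect nothing below, so we delete them and take $f>0$.

At time $k$, the learning algorithm supplies weights $\gamma_j>0$ that sum to one, means $\mu_j\in\mathbb R^n$, and matrices $\Sigma_j\succeq0$, for $j=1,\dots,m$. We treat these data as arbitrary and suppress their dependence on $k$.

**Definition 1** (*Ambiguity set*). Let $\mathcal D_j$ consist of the probability measures $\rho$ on $\mathbb W$ with

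$$\int\xi\,\rho(d\xi)=\mu_j,\qquad \int\xi\xi^T\rho(d\xi)\preceq\Sigma_j+\mu_j\mu_j^T .$$

Equivalently, $\rho$ has mean $\mu_j$ and $\operatorname{Cov}(\rho)\preceq\Sigma_j$. The ambiguity set is $\mathcal D=\{\sum_j\gamma_j\rho_j\mid\rho_j\in\mathcal D_j\}$.

**Definition 2** (*CVaR*; Rockafellar & Uryasev, 2000). For a loss $L$ and a level $\varepsilon\in(0,1)$,

$$\mathbb P\text{-CVaR}_\varepsilon(L)=\inf_{\tau\in\mathbb R}\Big\{\tau+\frac1\varepsilon\,\mathbb E_{\mathbb P}\max\{L-\tau,0\}\Big\}. \tag{2}$$

Given state constraints $Hx\le h$ and levels $\varepsilon_i\in(0,1)$, the distributionally robust CVaR constraints at step $l\ge0$ are

$$\sup_{\mathbb P\in\mathcal D}\ \mathbb P\text{-CVaR}_{\varepsilon_i}\big([H]_ix_{l+1|k}-[h]_i\big)\le0\qquad\text{for every row } i. \tag{3}$$

As in Ning and You (2021), $\mathbb P$ is the conditional law of $w_{l|k}$ given $x_{l|k}$, and (3) is imposed for every error $e_{l|k}$ reachable with disturbances in $\mathbb W$. A supremum over the empty set is $-\infty$.

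## 3. Constraint tightening by smooth minimization

### 3.1. A smoothed Scarf bound and its derivative

Fix $\mu\in\mathbb R^n$, $\Sigma\succeq0$ and $\delta>0$. For a quadratic $q(\xi)=t+\omega^T\xi+\xi^T\Omega\xi$, put

$$\langle q\rangle=q(\mu)+\Sigma\bullet\Omega .$$

For a pair $g=(g^+,g^-)$ of affine functions on $\mathbb R^n$, write $g^+(\xi)-g^-(\xi)=d+b^T(\xi-\mu)$ and define

$$r=\sqrt{d^2+b^T\Sigma b+\delta^2},\qquad G(g)=\frac{g^+(\mu)+g^-(\mu)+r}{2}, \tag{4}$$

$$p^\pm=\frac{r\pm d}{2r},\qquad \xi^\pm=\mu\pm\frac{\Sigma b}{r\pm d}. \tag{5}$$

The function $G$ is smooth in the coefficients of $g$. Since $r>|d|$, the numbers $p^\pm$ are positive with sum one, and $G(g)\ge g^\pm(\mu)$.

**Lemma 1.** For every pair $g$, the following hold.

(a) Some convex quadratic $q$ satisfies $q\ge g^\pm$ on $\mathbb R^n$ and $\langle q\rangle\le G(g)$.

(b) The distribution with masses $p^\pm$ at $\xi^\pm$ has mean $\mu$ and covariance $\preceq\Sigma$.

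(c) The derivative of $G$ at $g$ in the direction $\tilde g$ is $p^+\tilde g^+(\xi^+)+p^-\tilde g^-(\xi^-)$. Moreover,

$$G(g)\le p^+g^+(\xi^+)+p^-g^-(\xi^-)+\delta/2 .$$

Appendix A verifies **Lemma 1** by direct computation.

### 3.2. The constraint tightening theorem

**Theorem 1** (*Constraint tightening*; Ning & You, 2021, Theorem 1). The constraints (3) hold if and only if

$$z_{l+1|k}\in\tilde{\mathbb Z}\ominus\Big(\bigoplus_{\nu=1}^{l}\Phi^\nu\mathbb W\Big),\qquad \tilde{\mathbb Z}=\{z\mid Hz\le h-\eta^*\}. \tag{6}$$

Here $[\eta^*]_i$ is the optimal value of the following problem, with $a=[H]_i^T$ and $\varepsilon=\varepsilon_i$:

$$
\begin{aligned}
\inf\ \ &\eta\\
\text{s.t.}\ \ &\varepsilon\beta+\sum_{j=1}^m\gamma_j\big\{t_j+\mu_j^T\omega_j+(\Sigma_j+\mu_j\mu_j^T)\bullet\Omega_j\big\}\le0,\\
&\begin{pmatrix}\Omega_j&\frac12(\omega_j+E^T\lambda_j^-)\\ \frac12(\omega_j+E^T\lambda_j^-)^T&t_j-f^T\lambda_j^-\end{pmatrix}\succeq0\quad\forall j,\\
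&\begin{pmatrix}\Omega_j&\frac12(\omega_j-a+E^T\lambda_j^+)\\ \frac12(\omega_j-a+E^T\lambda_j^+)^T&t_j+\beta+\eta-f^T\lambda_j^+\end{pmatrix}\succeq0\quad\forall j,\\
&\Omega_j\succeq0,\quad\lambda_j^\pm\ge0\quad\forall j.
\end{aligned} \tag{7}
$$

Problem (7) is problem (20) of Ning and You, with their $\varphi_{ij},\phi_{ij}$ renamed $\lambda_j^-,\lambda_j^+$. Appendix B proves **Theorem 1**.

**Remark 1.** The proof minimizes the sum of $\varepsilon\tau$ and a weighted average of functions (4), over the CVaR threshold $\tau$ and the vectors $\lambda_j^\pm\ge0$. Each tool of the original proof is thereby replaced by a calculation. The derivative in $\tau$ sets the tail mass to $\varepsilon$, which replaces the minimax theorem. The derivatives in $\lambda_j^\pm$ enforce the support, which replaces quadratic programming duality. The moment conditions hold identically by Lemma 1(b), which replaces moment duality.

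## 4. Further properties of the tightening problem

The same minimization identifies a worst-case distribution and eliminates the matrix variables from (7).

**Proposition 1.** Suppose that $\mu_j\in\mathbb W$ for all $j$. Let $a$ and $\varepsilon$ be as in Theorem 1, and put $s_j=f-E\mu_j$.

(a) The supremum of $\mathbb P\text{-CVaR}_\varepsilon(a^T\xi)$ over $\mathcal D$ is attained by a mixture with at most two atoms per component.

(b) The back-off $[\eta^*]_i$ is the infimum, over $\tau\in\mathbb R$ and $\lambda_j^\pm\ge0$, of

$$\tau+\frac1{2\varepsilon}\sum_{j=1}^m\gamma_j\left\{a^T\mu_j-\tau+s_j^T(\lambda_j^++\lambda_j^-)+\left\|\begin{pmatrix}a^T\mu_j-\tau+s_j^T(\lambda_j^+-\lambda_j^-)\\ \Sigma_j^{1/2}\big(a-E^T(\lambda_j^+-\lambda_j^-)\big)\end{pmatrix}\right\|_2\right\}. \tag{8}$$

Appendix C derives **Proposition 1**, which is not needed for Theorem 1.

**Remark 2.** Minimizing (8) is a second-order cone program with one cone per component. The cone reformulation of Wu and Ning (2025) treats one scalar coordinate at a time. Formula (8) allows any dimension, any covariance bounds and any polytope satisfying Assumption 1.

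## 5. A worked example

Take the support $\mathbb W=\{\xi\in\mathbb R^2\mid\|\xi\|_\infty\le0.6\}$, the direction $a=(0,1)^T$ and the level $\varepsilon=0.2$ from the double integrator example of Ning and You. Use a single component with $\mu_1=0$ and $\Sigma_1=\sigma^2I$, where $\sigma\ge0$. The back-off is then $c=\min\{2\sigma,0.6\}$.

Indeed, (8) equals $2\sigma$ at $\tau=3\sigma/4$, $\lambda_1^\pm=0$. It equals $0.6$ when $\tau=0.6$, $\lambda_1^-=0$, and $\lambda_1^+$ is the unit vector of the row $[\xi]_2\le0.6$. Conversely, the distribution with mass $0.2$ at $(0,c)$ and mass $0.8$ at $(0,-c/4)$ has mean zero and variance $c^2/4\le\sigma^2$ along $a$. It lies in $\mathcal D$, and its CVaR is $c$.

The case $\sigma=0$ shows why (7) is written as an infimum. In the notation of (B.2) below, an optimal point would satisfy $0.2\tau+q_1(0)=0$ and $q_1\ge\max\{a^T\xi-\tau,0\}$ on $\mathbb W$. This forces $\tau=q_1(0)=0$, and then $\nabla q_1(0)$ would equal both $0$ and $a$. Thus (7) need not have a minimizer, and our proof never requires one.

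## 6. Conclusions

The exactness of CVaR constraint tightening over a mixture of moment sets was derived from the first-order conditions of one smooth function. Its values gave feasible back-offs for the SDP, and its gradients gave, in the limit, a distribution showing that no smaller back-off is safe. No minimax, duality or separation theorem was invoked. The argument also showed that two atoms per component suffice and that a second-order cone program computes the same back-offs.

## Appendix A. Proof of Lemma 1

**Proof.** (a) Let $\Delta=g^+-g^-$ and

$$q=\frac{g^++g^-}2+\frac{\Delta^2+r^2}{4r}.$$

This quadratic is convex, and $q-g^\pm=(\Delta\mp r)^2/(4r)\ge0$. Since $\langle\Delta^2\rangle=d^2+b^T\Sigma b\le r^2$, we have $\langle q\rangle\le G(g)$.

(b) By (5),

$$p^\pm(\xi^\pm-\mu)=\pm\frac{\Sigma b}{2r}. \tag{A.1}$$

Hence the mean is $\mu$, and the covariance is

$$\frac1{2r}\Big(\frac1{r+d}+\frac1{r-d}\Big)\Sigma bb^T\Sigma=\frac{\Sigma bb^T\Sigma}{b^T\Sigma b+\delta^2}.$$

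This is $\preceq\Sigma$, because $(y^T\Sigma b)^2\le(y^T\Sigma y)(b^T\Sigma b)$ for all $y$.

(c) Write $\tilde g^+(\xi)-\tilde g^-(\xi)=\tilde d+\tilde b^T(\xi-\mu)$. Expanding $\tilde g^\pm$ about $\mu$ and using (A.1) gives

$$p^+\tilde g^+(\xi^+)+p^-\tilde g^-(\xi^-)=\frac{\tilde g^+(\mu)+\tilde g^-(\mu)}2+\frac{d\tilde d+b^T\Sigma\tilde b}{2r}.$$

By the chain rule, the right side is the derivative of $G$ in the direction $\tilde g$. For $\tilde g=g$ it equals $G(g)-\delta^2/(2r)$, which is at least $G(g)-\delta/2$ since $r\ge\delta$. □

## Appendix B. Proof of Theorem 1

**Proof.** By (1), $x_{l+1|k}=z_{l+1|k}+\Phi e_{l|k}+w_{l|k}$, and $\Phi e_{l|k}$ ranges over exactly $\bigoplus_{\nu=1}^l\Phi^\nu\mathbb W$. Adding a constant to a loss adds the same constant to (2). So (3) is equivalent to (6) once we show, for each row $i$, that

$$\sup_{\mathbb P\in\mathcal D}\mathbb P\text{-CVaR}_\varepsilon(a^T\xi)=[\eta^*]_i. \tag{B.1}$$

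We first restate (7). Put $\tau=\beta+\eta$ and $q_j(\xi)=t_j+\omega_j^T\xi+\xi^T\Omega_j\xi$. Let $\langle\cdot\rangle_j$ and $G_j$ be the objects of Section 3.1 for $(\mu_j,\Sigma_j)$. The first constraint of (7) reads $\varepsilon\eta\ge\varepsilon\tau+\sum_j\gamma_j\langle q_j\rangle_j$. By scaling and continuity, a symmetric matrix is positive semidefinite exactly when its quadratic form is nonnegative on all vectors $(\xi,1)$. Therefore

$$\varepsilon[\eta^*]_i=\inf\Big\{\varepsilon\tau+\sum_j\gamma_j\langle q_j\rangle_j\Big\}, \tag{B.2}$$

taken over $\tau\in\mathbb R$, $\lambda_j^\pm\ge0$ and convex quadratics $q_j$ such that, on all of $\mathbb R^n$,

$$q_j(\xi)\ge a^T\xi-\tau+(f-E\xi)^T\lambda_j^+,\qquad q_j(\xi)\ge(f-E\xi)^T\lambda_j^-. \tag{B.3}$$

In Steps 1–3 we assume that every $\mu_j$ lies in $\mathbb W$.

*Step 1: the back-off is sufficient.* On $\mathbb W$, (B.3) gives $q_j\ge\max\{a^T\xi-\tau,0\}$. For $\rho_j\in\mathcal D_j$, since $\Omega_j\succeq0$,

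$$\int q_j\,d\rho_j=q_j(\mu_j)+\operatorname{Cov}(\rho_j)\bullet\Omega_j\le\langle q_j\rangle_j .$$

Comparing (2) with (B.2) proves "$\le$" in (B.1).

*Step 2: one minimization.* Fix $\delta\in(0,1]$, let $s(\xi)=(1+\delta)f-E\xi$, and define for $\tau\in\mathbb R$ and $\lambda_j^\pm\ge0$

$$g_j^+(\xi)=a^T\xi-\tau+s(\xi)^T\lambda_j^+,\qquad g_j^-(\xi)=s(\xi)^T\lambda_j^-,$$

$$F_\delta(\tau,\lambda)=\varepsilon\tau+\sum_j\gamma_jG_j(g_j).$$

As $s(\xi)\ge f-E\xi$, the quadratics of Lemma 1(a) satisfy (B.3). Hence $F_\delta\ge\varepsilon[\eta^*]_i$ on its whole domain.

The function $F_\delta$ has a minimizer. Indeed, $s(\mu_j)\ge\delta f>0$ and $G_j(g_j)\ge g_j^\pm(\mu_j)$, so

$$F_\delta\ge\max\Big\{\varepsilon\tau,\ \sum_j\gamma_ja^T\mu_j-(1-\varepsilon)\tau\Big\}.$$

Thus $\tau$ is bounded on each sublevel set. So are the nonnegative numbers $G_j(g_j)$, hence the numbers $s(\mu_j)^T\lambda_j^\pm$, and hence the vectors $\lambda_j^\pm$. The sublevel sets of the continuous function $F_\delta$ are therefore compact.

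At a minimizer, form $p_j^\pm$ and $\xi_j^\pm$ by (5). Lemma 1(c) gives

$$\partial_\tau F_\delta=\varepsilon-\sum_j\gamma_jp_j^+,\qquad \nabla_{\lambda_j^\pm}F_\delta=\gamma_jp_j^\pm\,s(\xi_j^\pm).$$

The derivative in $\tau$ vanishes. The derivative in each entry of $\lambda_j^\pm$ is nonnegative, and it vanishes if that entry is positive. Since $\gamma_jp_j^\pm>0$, this says

$$\sum_j\gamma_jp_j^+=\varepsilon,\qquad \xi_j^\pm\in(1+\delta)\mathbb W,\qquad s(\xi_j^\pm)^T\lambda_j^\pm=0. \tag{B.4}$$

In particular, $g_j^+(\xi_j^+)=a^T\xi_j^+-\tau$ and $g_j^-(\xi_j^-)=0$. Insert these values into the inequality of Lemma 1(c) and sum over $j$. The terms in $\tau$ cancel by (B.4), leaving

$$\varepsilon[\eta^*]_i\le\min F_\delta\le\sum_j\gamma_jp_j^+a^T\xi_j^++\frac\delta2. \tag{B.5}$$

*Step 3: the back-off is necessary.* All masses lie in $[0,1]$ and all atoms lie in the compact set $2\mathbb W$. So they converge along some sequence $\delta\to0$, and we use the same symbols for their limits. By (B.4) and Lemma 1(b), the limiting distribution $\rho_j^*$ with masses $p_j^\pm$ at $\xi_j^\pm$ belongs to $\mathcal D_j$, and still $\sum_j\gamma_jp_j^+=\varepsilon$. Let $\mathbb P^*=\sum_j\gamma_j\rho_j^*$. For every $\tau\in\mathbb R$,

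$$
\begin{aligned}
\varepsilon\tau+\mathbb E_{\mathbb P^*}\max\{a^T\xi-\tau,0\}
&\ge\varepsilon\tau+\sum_j\gamma_jp_j^+(a^T\xi_j^+-\tau)\\
&=\sum_j\gamma_jp_j^+a^T\xi_j^+\ \ge\ \varepsilon[\eta^*]_i,
\end{aligned} \tag{B.6}
$$

where the last inequality is the limit of (B.5). Hence $\mathbb P^*\text{-CVaR}_\varepsilon(a^T\xi)\ge[\eta^*]_i$, which proves (B.1).

*The vacuous case.* Suppose instead that $[f-E\mu_j]_\nu<0$ for some $j$ and $\nu$. No distribution on $\mathbb W$ has mean $\mu_j$, so $\mathcal D$ is empty. Take any point satisfying (B.3), which exists by Lemma 1(a). Add $c>0$ to both entries $[\lambda_j^\pm]_\nu$, and add $c[f-E\xi]_\nu$ to $q_j$. This preserves (B.3) and drives the objective in (B.2) to $-\infty$ as $c\to\infty$. Both sides of (B.1) are then $-\infty$. □

## Appendix C. Proof of Proposition 1

**Proof.** The distribution $\mathbb P^*$ of Appendix B proves (a).

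For (b), expression (8) is $F_0/\varepsilon$, where $F_0$ is given by the formula for $F_\delta$ with $\delta=0$. Since $F_\delta\to F_0$ pointwise, $F_0\ge\varepsilon[\eta^*]_i$.

Conversely, $u+v+\sqrt{(u-v)^2+c}$ is nondecreasing in $u$, $v$ and $c\ge0$. Increasing $\delta$ does not decrease the values $g_j^\pm(\mu_j)$ and does not change the slopes of $g_j^\pm$, so $F_0\le F_\delta$. Passing to the limit in (B.5), and then using (B.6) and Step 1, gives

$$\inf F_0\le\sum_j\gamma_jp_j^+a^T\xi_j^+\le\varepsilon\,\mathbb P^*\text{-CVaR}_\varepsilon(a^T\xi)\le\varepsilon[\eta^*]_i .\qquad\square$$
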